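\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{When Does Diversity Regularize?\\ Ensemble Kernel Methods under Arbitrary Negatively Dependent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging ridgeless kernel regressors over a Determinantal Point Process (DPP) gives kernel ridge regression, an effect usually attributed to diversity. We show that for incoherent kernel matrices it depends only on the inclusion probabilities. All strongly Rayleigh samplers with the same inclusion probabilities have, up to a small relative error, the same implicit ridge penalty, the same pointwise Nystr\"om error and the same ensemble variance. The result is non-asymptotic, the kernel matrix is deterministic, and the sampler may depend on it in any way. A converse shows that repulsion does change the penalty for coherent matrices. Finally, for every bounded kernel with a fixed ridge, we show that independent sampling at a constant rate induces an approximately sparse penalty matrix.
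\end{abstract}

\section{Introduction}

Averaging kernel interpolants over random subsets of the data acts as a regularizer. For a DPP built from the kernel matrix this is an exact identity~\cite{FSS,MDK}. Schreurs, Fanuel and Suykens~\cite{SFS} found its counterpart for kDPPs and proposed ensembles of ridgeless regressors. Their experiments compare kDPP sampling with uniform sampling and with Ridge Leverage Score (RLS) sampling, which they use as an inexpensive substitute for a DPP.

These identities come from a cancellation between two determinants. They do not apply to other samplers, not even to a DPP built from a different kernel. A basic question therefore remains. A diverse sampler favors some points over others, and it also makes points repel. Which of these two properties determines the regularization?

Earlier work outside the determinantal setting relies on independence. Ridge-type equivalents are known for dense random sketches~\cite{DLLM,LeJeune}, for subsampling of linearly transformed i.i.d.\ features~\cite{PD}, and for i.i.d.\ data with concentrated quadratic forms~\cite{MS}. Du and Patil~\cite{DP} treat general weights under the assumption that they are asymptotically free from the Gram matrix. Limiting spectra are known for independent subsets of incoherent frames~\cite{Kunisky}, and point-dependent penalties were predicted by Malzahn and Opper~\cite{MO} with the replica method. These results do not cover general samplers whose correlations are designed from the data. For those, the available tools are matrix Chernoff bounds~\cite{KS,KKS}. They show that negative dependence does no harm after logarithmic oversampling~\cite{SCMW}, but they do not identify the regularizer.

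We prove three results. Theorem~\ref{thm:main} identifies the regularizer of every strongly Rayleigh sampler on an incoherent kernel matrix, and shows that repulsion plays no role in it. Theorem~\ref{thm:converse} shows that incoherence is necessary for this conclusion. Theorem~\ref{thm:sparse} describes the regularizer of independent sampling without any incoherence assumption.

\paragraph{Nystr\"om Approximation.}
Let $K=[k(x_i,x_j)]\succ0$ be an $n\times n$ Gram matrix. For $\cC\subseteq[n]$, let $C$ consist of the columns of $\I$ indexed by $\cC$, and put
\[
G_\cC=CK_{\cC\cC}^{-1}C^\top,\qquad G_\emptyset=0 .
\]
The Nystr\"om approximation with landmarks $\cC$ is $KG_\cC K$.

\paragraph{Ridgeless Kernel Regression.}
Write $k_x=[k(x,x_i)]_i$ and let $\cH$ be the reproducing kernel Hilbert space. The minimum norm interpolant of the labels $y$ on $\cC$ is $f_\cC(x)=k_x^\top G_\cC y$, and an ensemble is an average $\bar f=\frac1m\sum_{r=1}^m f_{\cC_r}$. For $A=\diag(\alpha_i)\succ0$, we compare it with
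\[
f^\star=\arg\min_{f\in\cH}\sum_{i=1}^n\frac{(y_i-f(x_i))^2}{\alpha_i}+\|f\|_\cH^2,\qquad f^\star(x)=k_x^\top(K+A)^{-1}y .
\]
Members with a ridge $\lambda$ are covered by replacing $K$ with $K+\lambda\I$.

\paragraph{Determinantal Point Processes and Negative Dependence.}
Put
\[
L=A^{-1/2}KA^{-1/2},\qquad P=L(\I+L)^{-1}.
\]
The process $DPP(L)$ draws $\cC$ with probability proportional to $\det L_{\cC\cC}$. Its marginal kernel is $P$. For $A=\alpha\I$, the numbers $P_{ii}$ are the ridge leverage scores. By RLS sampling we mean independent inclusion with these probabilities.

A \emph{sampler} is any law of a random subset. We write $s\in\{0,1\}^n$ for the indicator of $\cC$, and
\[
\pi_i=\E s_i\in(0,1),\quad v_i=\pi_i(1-\pi_i),\quad \Pi=\diag(\pi_i),\quad V=\diag(v_i).
\]
The sampler has \emph{influence at most $D$} if, conditionally on the values of any set of coordinates,
\begin{equation}\label{eq:influence}
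\sum_{j}|\Cov(s_i,s_j)|\le D\Var(s_i)\quad\text{for all }i .
\end{equation}
This is a form of $\ell_\infty$-independence~\cite{KKS}.

Every strongly Rayleigh sampler satisfies~\eqref{eq:influence} with $D=2$. Indeed, by~\cite{BBL} this class is closed under conditioning, its members have nonpositive correlations, and each member is the restriction of a member of fixed size. For fixed size, $\sum_j\Cov(s_i,s_j)=0$, which gives the claim. The class contains independent sampling, uniform and stratified sampling without replacement, volume sampling, and the DPPs and kDPPs of \emph{every} positive semidefinite matrix.

\section{Main results}

\subsection{DPP and implicit regularization}

The following identity is known. The version with a diagonal $A$ follows from the scalar one by rescaling.

\begin{theorem}[\cite{FSS,MDK}]\label{thm:dpp}
If $\cC\sim DPP(L)$, then $\E[G_\cC]=(K+A)^{-1}$.
\end{theorem}

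A standard convexity argument attaches such a DPP to every sampler.

\begin{lemma}\label{lem:calibrate}
For every $\pi\in(0,1)^n$ there is a unique diagonal $A\succ0$ such that $P_{ii}=\pi_i$ for all $i$.
\end{lemma}
\begin{proof}
Put $\alpha_i=e^{-t_i}$. The function $t\mapsto\log\sum_\cC\det(K_{\cC\cC})e^{t^\top(s-\pi)}$ has gradient $(P_{ii}-\pi_i)_i$. It is strictly convex and coercive, because all the determinants are positive and $\pi$ is interior to the cube.
\end{proof}

\subsection{Analogous result for negatively dependent sampling}

Let $\|\cdot\|_{\max}$ denote the largest absolute entry. For $\delta>0$ and $\gamma\in(0,1]$, consider the conditions
\begin{align}
&\|V^{-1/2}(P-\Pi)V^{-1/2}\|_{\max}\le\delta,\tag{H1}\label{H1}\\
&V^{-1/2}(P-P^2)V^{-1/2}\succeq\gamma\I+E\quad\text{for some symmetric $E$ with }\|E\|_{\max}\le\delta.\tag{H2}\label{H2}
\end{align}
With $A$ from Lemma~\ref{lem:calibrate}, condition~\eqref{H1} says only that the off-diagonal entries of $P$ are small. This is what we call incoherence.

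Condition~\eqref{H2} keeps the problem away from the double descent peak, where $P$ is a projection. It holds if $P-P^2\succeq\gamma V$. It also holds if $(P-P^2)_{ii}\ge\gamma v_i$ for all $i$ and $|(P-P^2)_{ij}|\le\delta\sqrt{v_iv_j}$ for $i\ne j$. Neither \eqref{H1} nor \eqref{H2} involves the correlations of the sampler or bounds the condition number of $K$.

\begin{theorem}[Universality of implicit regularization]\label{thm:main}
For all $\gamma\in(0,1]$ and $D\ge1$ there is a constant $c$ with the following property. Consider a sampler with influence at most $D$, and assume \eqref{H1} and \eqref{H2}. Let $N=\max\{n,1/\delta,\max_i1/v_i\}$, suppose that $c\,\delta\log^4N\le1$, and put $\varepsilon=c\,\delta\log N$. Then there is a family $\cG$ of subsets with $\Pr(\cC\in\cG)\ge1-N^{-10}$ such that the following hold.
\begin{enumerate}
\item[(a)] The implicit penalty is $A$:
\[
\big(K+(1+\varepsilon)A\big)^{-1}\preceq\E\big[CK_{\cC\cC}^{-1}C^\top\,\big|\,\cG\big]\preceq\big(K+(1-\varepsilon)A\big)^{-1}.
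\]
\item[(b)] For every $\cC\in\cG$ and every $i\notin\cC$,
\[
(1-\varepsilon)\frac{\alpha_i\pi_i}{1-\pi_i}\le(K-KG_\cC K)_{ii}\le(1+\varepsilon)\frac{\alpha_i\pi_i}{1-\pi_i}.
\]
\item[(c)] Let $\cC_1,\dots,\cC_m$ be independent draws conditioned on $\cG$. For every $y$, with $R^\star=\sum_i(y_i-f^\star(x_i))^2/\alpha_i$,
\[
\frac{1-\varepsilon}{m}R^\star\le\E\|\bar f-f^\star\|_\cH^2\le\Big(\frac{1+\varepsilon}{m}+\varepsilon^2\Big)R^\star .
\]
\end{enumerate}
\end{theorem}

The conditioning removes rare ill-conditioned subsets. An unconditioned ensemble contains one of them with probability at most $mN^{-10}$.

\begin{remark}[RLS and uniform sampling]
Under these hypotheses, RLS sampling reproduces the DPP ensemble with the same $\alpha$ and without oversampling. In general, let $\sigma_i^2$ be the posterior variance at $x_i$ given the other points observed with noise variances $\alpha_j$. Then $P_{ii}=\sigma_i^2/(\sigma_i^2+\alpha_i)$, so Lemma~\ref{lem:calibrate} gives $\alpha_i=\sigma_i^2(1-\pi_i)/\pi_i$. Uniform inclusion probabilities therefore give less weight to the labels of isolated points, whether or not the points repel.
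\end{remark}

To prove the theorem, we extend $G_\cC$ from the vertices of $[0,1]^n$ to a rational function, and follow this function while the coordinates of $s$ are revealed in random order. The revealing process is the coordinate localization of~\cite{CE}. The parametrization comes from the coherent potential approximation~\cite{Soven}, and following a resolvent along a martingale is in the spirit of~\cite{vSW}.

After replacing $K$ by $L$ and $y$ by $A^{-1/2}y$, we assume $A=\I$. Put $\bar G=(K+\I)^{-1}=\I-P$ and $\Gamma_\circ=V^{-1/2}(P-\Pi)V^{-1/2}$. For $p\in[0,1]^n$ define
\[
\Xi=\diag(p-\pi),\qquad w_i=p_i(1-p_i),\qquad W=\diag(w_i),\qquad \Gamma=\Gamma(p)=(\I+\Gamma_\circ\Xi)^{-1}\Gamma_\circ ,
\]
whenever the inverse exists. The matrix $\Gamma$ is symmetric, and $\Gamma_i$ denotes its $i$-th column. Products and powers of vectors are entrywise. We write
\[
\|f\|_w^2=\sum_jw_jf_j^2,\qquad \rho_i=\|\Gamma_i\|_w^2,\qquad a_i=\sum_jw_j\Gamma_{ij}^4,\qquad \rho=\max_i\rho_i,\qquad a=\max_ia_i .
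\]

\begin{lemma}\label{lem:algebra}
Let $S=CC^\top$ and $X=P-\I+S$. Then $X$ is invertible and, at $p=s$,
\begin{gather*}
G_\cC=\bar G+\bar GX^{-1}\bar G,\qquad X^{-1}=V^{-1/2}(\Xi-\Xi\Gamma\Xi)V^{-1/2},\\
K-KG_\cC K=-(\I-S)-(\I-S)X^{-1}(\I-S).
\end{gather*}
\end{lemma}
\begin{proof}
The matrix $X(\I+K)=SK-(\I-S)$ is block triangular with diagonal blocks $K_{\cC\cC}$ and $-\I$, so $X$ is invertible. Also $X(\I+K)G_\cC=S=X+\bar G$, which gives the first identity.

Since $\pi_i-1+s_i=v_i/(s_i-\pi_i)$, we have $X=V^{1/2}(\Gamma_\circ+\Xi^{-1})V^{1/2}$. This gives the second identity.

Finally, $K-KG_\cC K=P-PX^{-1}P$. Substituting $P=X+(\I-S)$ gives the third.
\end{proof}

The next lemma supplies bounds that hold throughout the cube. They are the reason that no explicit ridge is needed. Define
\[
\Psi=\Psi(p)=\I+\Gamma-\diag(p)\Gamma-\Gamma\diag(p)-\Gamma W\Gamma .
\]

\begin{lemma}\label{lem:positive}
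We have $\Psi(\pi)=V^{-1/2}(P-P^2)V^{-1/2}$ and
\begin{equation}\label{eq:congruence}
\Psi(p)=(\I-\Gamma\Xi)\Psi(\pi)(\I-\Xi\Gamma)\succeq0 .
\end{equation}
Moreover, $\|\Gamma Wf\|_w\le\|f\|_w$ for all $f$. If $\|\Gamma\|_{\max}\le1$, then $\rho\le2$, $\|\Psi\|_{\max}\le2$ and $\|\Psi_j\|_w\le4$ for every column $\Psi_j$.
\end{lemma}
\begin{proof}
Let $P_p=\diag(p)+W^{1/2}\Gamma W^{1/2}$. Expanding gives $P_p-P_p^2=W^{1/2}\Psi W^{1/2}$, and $P_\pi=P$.

For any $f$ and $g=\Gamma f$,
\[
f^\top\Psi f=\sum_i\big(f_i+(1-p_i)g_i\big)\big(f_i-p_ig_i\big).
\]
The vector $f-\Xi g$ satisfies $\Gamma_\circ(f-\Xi g)=g$. Both factors above are unchanged when $(f,p)$ is replaced by $(f-\Xi g,\pi)$. This proves~\eqref{eq:congruence}.

It follows that $0\preceq P_p\preceq\I$, and hence $\|W^{1/2}\Gamma W^{1/2}\|\le1$. The bounds on $\rho$ and $\|\Psi\|_{\max}$ follow from $\Psi\succeq0$ and
\begin{equation}\label{eq:diag}
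\Psi_{ii}=1+(1-2p_i)\Gamma_{ii}-\rho_i .
\end{equation}
Lastly, $\|\Psi_j\|_w\le\frac12+2\|\Gamma_j\|_w\le4$.
\end{proof}

\paragraph{The revealing process.}
Reveal the coordinates of $s$ in an independent, uniformly random order, and let $p$ be the conditional mean of $s$. We index the states by the number $u$ of unrevealed coordinates. Thus $p=\pi$ at $u=n$ and $p=s$ at $u=0$. A prime denotes the value after one step.

If $\ell$ is revealed next, the increment $\Delta=p'-p$ is
\[
\Delta_j=(s_\ell-p_\ell)\Cov(s_j,s_\ell)/w_\ell ,
\]
where the covariance is conditional on the past and $\Delta=0$ if $w_\ell=0$. In matrix products, $\Delta$ stands for $\diag(\Delta_j)$.

Let $\cD[Z]$ be $u$ times the conditional mean of $Z$ given the past. Equivalently, it is the sum over the unrevealed $\ell$ of the mean over $s_\ell$. By~\eqref{eq:influence},
\[
\|\Delta\|_1\le D|s_\ell-p_\ell|,\qquad \cD[\Delta_j]=0,\qquad\cD\big[\|\Delta\|_1|\Delta_j|\big]\le D^2w_j .
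\]
Put $J(f)=\sum_j|\Delta_jf_j|$ and $\Sigma_{ij}=\cD[\Delta_i\Delta_j]$. The preceding bounds and Cauchy--Schwarz give
\begin{gather}
J(f)\le D\|f\|_\infty,\qquad\cD[J(f)J(g)]\le D^2\|f\|_w\|g\|_w,\label{eq:J}\\
\Sigma\succeq0,\qquad\Sigma_{ii}\ge w_i,\qquad\sum_j|\Sigma_{ij}|\le D^2w_i .\label{eq:Sigma}
\end{gather}
The lower bound on $\Sigma_{ii}$ is the contribution of $\ell=i$. We also have
\begin{equation}\label{eq:w}
|w_j'-w_j|\le|\Delta_j|,\qquad \cD[w_j'-w_j]=-\Sigma_{jj}\le-w_j .
\end{equation}

Fix a unit vector $x$, put $z_\circ=V^{-1/2}x$, and define
\[
z=(\I+\Gamma_\circ\Xi)^{-1}z_\circ,\qquad Y=\|z\|_w^2,\qquad Q=z_\circ^\top(\Xi-\Xi\Gamma\Xi)z_\circ .
\]
Initially $Y=1$ and $Q=0$. At the end $Q=x^\top X^{-1}x$, by Lemma~\ref{lem:algebra}. We will show that $Q$ is nearly a martingale.

In the rest of this subsection, the constants in $O(\cdot)$ depend only on $\gamma$ and $D$. We say that an increment $Z$ \emph{has size $\sigma$} if $|Z|\le J(f)$ for a vector $f$, determined by the past, with $\|f\|_w+\|f\|_\infty=O(\sigma)$.

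\begin{lemma}\label{lem:step}
Suppose that $\|\Gamma\|_{\max}\le\Lambda\le1/(2D)$ in the current state. Then $\Gamma'$ is defined, $\|\Gamma'\|_{\max}\le2\|\Gamma\|_{\max}$, and:
\begin{enumerate}
\item[(i)] $\Gamma_{ij}'-\Gamma_{ij}$ has size $\sqrt a+\Lambda^2$, and $\cD[\Gamma_{ij}'-\Gamma_{ij}]=O(\rho\|\Gamma\|_{\max})$;
\item[(ii)] $a_i'-a_i$ has size $\Lambda^3$, and $\cD[a_i'-a_i]\le O(\rho a_i+\Lambda^3)$;
\item[(iii)] $\Psi_{ij}'-\Psi_{ij}$ has size $\Lambda$, and $\cD[\Psi_{ij}'-\Psi_{ij}]=(\Gamma(\Sigma\circ\Psi)\Gamma)_{ij}+O(\Lambda)$, where $\Sigma\circ\Psi$ is the entrywise product;
\item[(iv)] $\cD[Y'-Y]\le(-1+O(\rho+\Lambda))Y$ and $\cD[Q'-Q]=O(\Lambda Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\I+\Gamma_\circ\Xi'=(\I+\Gamma_\circ\Xi)(\I+\Gamma\Delta)$, and the absolute row sums of $\Gamma\Delta$ are at most $1/2$. Hence $\Gamma'=(\I+\Gamma\Delta)^{-1}\Gamma$ exists and obeys the stated bound.

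Put $\Theta=\Delta(\I+\Gamma\Delta)^{-1}=\Delta-\Delta\Gamma'\Delta$. Then
\[
\Gamma'=\Gamma-\Gamma\Theta\Gamma,\quad z'=z-\Gamma\Theta z,\quad Q'=Q+z^\top\Theta z,\quad\Psi'=(\I-\Gamma\Theta)\Psi(\I-\Theta\Gamma).
\]
The third identity follows from $Q'-Q=z^\top\Delta z'$. The last is~\eqref{eq:congruence} applied between $p$ and $p'$.

For all $f,g$,
\begin{equation}\label{eq:Theta}
|g^\top(\Theta-\Delta)f|\le2\|\Gamma\|_{\max}J(g)J(f),\qquad\|(\Theta-\Delta)f\|_1\le2D\Lambda J(f).
\end{equation}
In particular $\|\Theta f\|_1\le2J(f)$, so $h=\Gamma\Theta f$ satisfies
\begin{equation}\label{eq:h}
\|h\|_\infty\le2\Lambda J(f),\qquad\|h\|_w\le2\sqrt\rho\,J(f).
\end{equation}
Below we use \eqref{eq:J} and Lemma~\ref{lem:positive} without comment. We also use that $g^\top\Delta f$ has conditional mean zero when $f,g$ are determined by the past.

(i) The increment is $-\Gamma_i^\top\Delta\Gamma_j+O(\|\Gamma\|_{\max}J(\Gamma_i)J(\Gamma_j))$. The first term is bounded by $J(\Gamma_i\Gamma_j)$, where $\|\Gamma_i\Gamma_j\|_w^2\le a$ and $\|\Gamma_i\Gamma_j\|_\infty\le\Lambda^2$. The second is $O(\Lambda^2J(\Gamma_i))$ and contributes $O(\rho\|\Gamma\|_{\max})$ to $\cD$.

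(ii) Let $f=\Gamma_i$ and $h=\Gamma\Theta f$, so that $f'=f-h$. Let $g=\Gamma Wf^3$, so that $\|g\|_w+\|g\|_\infty=O(\Lambda^2)$. Then
\[
a_i'-a_i=\sum_j(w_j'-w_j)f_j^4+\sum_j(w_j'-w_j)\big((f_j')^4-f_j^4\big)-4g^\top\Theta f+O\Big(\sum_jw_j(h_j^4+f_j^2h_j^2)\Big).
\]
By~\eqref{eq:w}, the first sum has nonpositive mean and is bounded by $\Lambda^3J(f)$. The second is $O(\sum_j|\Delta_j|(|f_j|^3|h_j|+h_j^4))=O(\Lambda^3J(f)^2)$. The term $g^\top\Theta f$ is $O(\Lambda J(g))$, and it contributes $O(\Lambda^3)$ to $\cD$ by~\eqref{eq:Theta}. By~\eqref{eq:h},
\[
\sum_jw_jh_j^4=O(\Lambda^4J(f)^2),\qquad\sum_jw_jf_j^2h_j^2=O(\Lambda^3J(f)).
\]
This proves the size bound, and only the mean of the last sum remains. We have $h_j^2\le2J(\Gamma_jf)^2+O(\Lambda^4J(f)^2)$. Using $2f_j^2f_l^2\le f_j^4+f_l^4$, we obtain
\[
\cD\Big[\sum_jw_jf_j^2h_j^2\Big]\le2D^2\sum_{j,l}w_jw_l\Gamma_{jl}^2f_j^2f_l^2+O(\Lambda^4)\le2D^2\rho a_i+O(\Lambda^4).
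\]

(iii) The increment is
\[
-\Gamma_i^\top\Theta\Psi_j-\Psi_i^\top\Theta\Gamma_j+(\Theta\Gamma_i)^\top\Psi(\Theta\Gamma_j)=O\big(\Lambda(J(\Psi_j)+J(\Psi_i)+J(\Gamma_i))\big).
\]
By~\eqref{eq:Theta}, replacing $\Theta$ with $\Delta$ changes it by
\[
O(\Lambda)\big(J(\Gamma_i)J(\Psi_j)+J(\Psi_i)J(\Gamma_j)+J(\Gamma_i)J(\Gamma_j)\big),
\]
which contributes $O(\Lambda)$ to $\cD$. After the replacement, the linear terms have mean zero, and $\cD[\Delta\Psi\Delta]=\Sigma\circ\Psi$.

(iv) The bound for $Q$ follows from~\eqref{eq:Theta}. With $h=\Gamma\Theta z$,
\[
Y'-Y=\sum_j(w_j'-w_j)z_j^2+\sum_j(w_j'-w_j)(h_j^2-2z_jh_j)-2(\Gamma Wz)^\top\Theta z+\|h\|_w^2 .
\]
The second sum is $O(\Lambda J(z)^2)$. By \eqref{eq:w}, \eqref{eq:Theta} and \eqref{eq:h}, the four terms contribute to $\cD$ at most $-Y$, $O(\Lambda Y)$, $O(\Lambda Y)$ and $O(\rho Y)$, respectively.
\end{proof}

We now show that incoherence persists until the last coordinate is revealed. Let $T=1+\log N$, so that $\sum_{u=1}^n1/u\le T\le2\log N$.

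\begin{proposition}\label{prop:persist}
There is $c_2=c_2(\gamma,D)$ such that the following holds with $\Lambda=c_2\delta T$, provided that $c$ is large enough. There are deterministic numbers $\bar\rho_u$ with $\sum_{u=1}^n\bar\rho_u/u\le1+2/\gamma$ such that, with probability at least $1-N^{-12}$, every state satisfies $\|\Gamma\|_{\max}\le\Lambda$ and $\rho\le\bar\rho_u$.
\end{proposition}
\begin{proof}
We choose constants $c_1\ge2$, then $c_2\ge1$, then $c$. The constants in $O(\cdot)$ do not depend on these choices. Since $\delta T^4\le16/c$, the last choice makes $\Lambda T^2$, $\Lambda^2/\delta$ and $\Lambda^3T/\delta^2$ as small as we wish.

Initially $\|\Gamma\|_{\max}\le\delta$ and $a\le2\delta^2$. Stop the process at the first state where $\|\Gamma\|_{\max}>\Lambda$ or $a>c_1\delta^2$. The estimates below hold up to and including this state.

Freedman's inequality~\cite{Freedman} concerns a martingale that starts at zero, has increments bounded by $b$, and has total conditional variance at most $\nu$. It states that the absolute value ever exceeds $t$ with probability at most $2\exp(-t^2/(2\nu+2bt))$. By~\eqref{eq:J}, an increment of size $\sigma$ is $O(\sigma)$ and has conditional variance $O(\sigma^2/u)$. So, with probability at least $1-N^{-20}$, all partial sums of such increments are within $O(\sigma T)$ of the sums of their conditional means.

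We apply this to the at most $3n^2$ quantities in parts (i)--(iii) of Lemma~\ref{lem:step}, with $\sigma=\sqrt{c_1}\delta+\Lambda^2$, $\Lambda^3$ and $\Lambda$, respectively. We work on the resulting event, which has probability at least $1-N^{-12}$.

\emph{Decay of $\rho$.} Let $M_u$ be the sum of the matrices $\Gamma(\Sigma\circ\Psi)\Gamma/r$ over the earlier states $r>u$. By part (iii), in state $u$ the matrix $\Psi-\Psi(\pi)-M_u$ has entries $O(\Lambda T)$.

Suppose that $M_u\succeq0$, which is true for $u=n$. By~\eqref{H2}, $\Psi\succeq\gamma\I+\tilde E$ for a symmetric $\tilde E$ with $\|\tilde E\|_{\max}=O(\Lambda T)$. The Schur product theorem, \eqref{eq:Sigma} and diagonal dominance give
\[
\Sigma\circ\Psi\succeq\gamma W+\Sigma\circ\tilde E\succeq(\gamma-D^2\|\tilde E\|_{\max})W\succeq\tfrac\gamma2W .
\]
Hence $M_{u-1}\succeq M_u+\frac{\gamma}{2u}\Gamma W\Gamma\succeq0$, and by induction this holds at every step.

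Let $b_u=1-(\Psi(\pi)+M_u)_{ii}$. By~\eqref{eq:diag}, $|\rho_i-b_u|\le\tau$ for a deterministic $\tau=O(\Lambda T)$. Therefore
\[
b_{u-1}-\tau\le b_u-\tau-\frac{\gamma\rho_i}{2u}\le\Big(1-\frac\gamma{2u}\Big)(b_u-\tau).
\]
Since $b_n\le1$, we obtain
\[
\rho\le\bar\rho_u:=\beta_u+2\tau,\qquad\beta_u=\prod_{r=u+1}^n\Big(1-\frac{\gamma}{2r}\Big).
\]
As $\beta_u/u=\frac2\gamma(\beta_u-\beta_{u-1})$, we have $\sum_u\bar\rho_u/u\le2/\gamma+2\tau T\le2/\gamma+1$.

\emph{Fourth powers.} Part (ii) and the discrete Gronwall inequality give
\[
a_i\le\big(2\delta^2+O(\Lambda^3T)\big)\exp\Big(O\Big(\sum_u\bar\rho_u/u\Big)\Big)\le3\delta^2e^{O(1)} .
\]
This is at most $c_1\delta^2$ for a suitable $c_1$.

\emph{Entries.} In the same way, part (i) gives
\[
\|\Gamma\|_{\max}\le\big(\delta+O((\sqrt{c_1}\delta+\Lambda^2)T)\big)e^{O(1)}=O(\sqrt{c_1}\,\delta T).
\]
This is at most $\Lambda$ for a suitable $c_2$. The stopping condition is therefore never met on our event.
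\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cG$ consist of the subsets with $\|\Gamma(s)\|_{\max}\le\Lambda$. By Proposition~\ref{prop:persist}, it has probability at least $1-N^{-12}$.

For $i\notin\cC$, Lemma~\ref{lem:algebra} gives
\[
(K-KG_\cC K)_{ii}=\frac{\pi_i}{1-\pi_i}(1+\Gamma_{ii}).
\]
This proves (b), since $\Lambda\le\varepsilon$ for large $c$.

For (a), stop the process at the first state that violates one of the two bounds of Proposition~\ref{prop:persist}. For $u\ge2$, Lemma~\ref{lem:step}(iv) shows that a step multiplies $Y$ in conditional mean by at most
\[
\Big(1-\frac1u\Big)\Big(1+\frac{O(\bar\rho_u+\Lambda)}{u}\Big).
\]
Thus, in state $u\ge1$, $\E[Y\mathbf 1_{\text{not stopped}}]=O(u/n)$. By the same lemma, the final value $Q_{\rm stop}$ of the stopped process satisfies
\[
|\E Q_{\rm stop}|\le\sum_{u=1}^n\frac{O(\Lambda)}{u}\cdot\frac un=O(\Lambda).
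\]

Unless the process is stopped, $\cC\in\cG$ and $Q_{\rm stop}=x^\top X^{-1}x$. Both on $\cG$ and in a stopped state we have $\|\Gamma\|_{\max}\le2\Lambda\le1$, so $|Q|\le\|z_\circ\|_2^2+\|z_\circ\|_1^2\le2N^2$. Consequently,
\[
\big|\E[x^\top X^{-1}x\,\mathbf 1_\cG]-\E Q_{\rm stop}\big|\le4N^{-10}.
\]
The unit vector $x$ was arbitrary and $\delta\ge1/N$. For large $c$, the symmetric matrix $B=\E[X^{-1}\mid\cG]$ therefore has $\|B\|\le\varepsilon/2$. Note also that $\varepsilon<1$.

Now $\E[G_\cC\mid\cG]=\bar G+\bar GB\bar G$, and (a) follows from
\[
(K+(1+\varepsilon)\I)^{-1}\preceq\bar G-\tfrac\varepsilon2\bar G^2,\qquad\bar G+\tfrac\varepsilon2\bar G^2\preceq(K+(1-\varepsilon)\I)^{-1}.
\]

For (c), let $r=\bar Gy$, so that $R^\star=\|r\|_2^2$. Using $G_\cC KG_\cC=G_\cC$, we find
\[
\E\big[\|f_\cC-f^\star\|_\cH^2\,\big|\,\cG\big]=\|r\|_2^2+r^\top B(\I-2P)r,\qquad
\big\|\E[f_\cC\mid\cG]-f^\star\big\|_\cH^2=r^\top B(P-P^2)Br .
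\]
The ensemble error is $1/m$ times the first quantity plus $1-1/m$ times the second.
\end{proof}

\subsection{Converse for coherent kernels}

The next result needs neither \eqref{H1} nor \eqref{H2}. It shows that large off-diagonal entries of $P$ make the regularizer depend on the correlations of the sampler.

\begin{theorem}[Repulsion matters for coherent kernels]\label{thm:converse}
Let $K\succ0$ and the diagonal $A\succ0$ be arbitrary, let $\pi_j=P_{jj}$, and fix $i$. Put
\[
\mu_i=\sum_{j\ne i}\pi_j\Big(\frac{P_{ij}^2}{\pi_i\pi_j}\Big)^2 .
\]
There is a determinantal sampler with the same inclusion probabilities as $DPP(L)$ for which
\[
\alpha_i\big(\E[G_\cC]-(K+A)^{-1}\big)_{ii}\ge\frac{\mu_i}{1+\mu_i}.
\]
For $N\ge\max\{n,\max_j1/v_j\}$, the bound still holds, with a loss of $4N^{-6}$, after conditioning on any event of probability at least $1-N^{-10}$.
\end{theorem}
\begin{proof}
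Assume again $A=\I$. Draw from $DPP(K)$ and replace $s_i$ by an independent coin of mean $\pi_i$. The result is determinantal: its marginal kernel is $P$ with the off-diagonal entries of row and column $i$ set to zero.

Let $q$ be the probability, under $DPP(K)$, that $i\in\cC$ given the other coordinates. Cramer's rule gives $(G_\cC)_{ii}=s_i(1/q-1)$. Put
\[
b_j=\frac{P_{ij}^2}{\pi_i\pi_j}\in[0,1],\qquad h=1+\frac1{1+\mu_i}\sum_{j\ne i}b_j(s_j-\pi_j),
\]
so that $\E h=1$.

Under $DPP(K)$ conditioned on $i\in\cC$, the other coordinates have means $\pi_j(1-b_j)$ and nonpositive correlations. Under that law, $h$ has mean $1/(1+\mu_i)$ and variance at most $\mu_i/(1+\mu_i)^2$. Hence $\E[qh^2]/\pi_i\le1/(1+\mu_i)$.

Since $1/q\ge2t-qt^2$ for all real $t$,
\[
(G_\cC)_{ii}\ge Z:=s_i\Big(\frac{2h}{\pi_i}-\frac{qh^2}{\pi_i^2}-1\Big),\qquad\E Z\ge1-\pi_i+\frac{\mu_i}{1+\mu_i}.
\]
As $\bar G_{ii}=1-\pi_i$, the first claim follows. The second follows from $|Z|\le2N^4$.
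\end{proof}

\begin{remark}[Dichotomy]
If conclusion (a) of Theorem~\ref{thm:main} holds for all strongly Rayleigh samplers with $\pi_j=P_{jj}$, then
\[
\frac{\varepsilon}{1-\varepsilon}\ge\frac{\mu_i}{1+\mu_i}-4N^{-6}\quad\text{for every }i .
\]
Note that $\mu_i\ge\max_{j\ne i}P_{ij}^4$. Suppose now that the $\pi_j$ are bounded away from $0$ and $1$. For universality with $\varepsilon\to0$, it is then necessary that \eqref{H1} hold with $\delta=o(1)$. It is sufficient that \eqref{H1} and \eqref{H2} hold with fixed $\gamma$ and $\delta=o(\log^{-4}n)$.
\end{remark}

\subsection{Implicit regularization without incoherence}

For a coherent kernel, the penalty need not be diagonal even under independent sampling (see Section~\ref{sec:examples}). It nevertheless couples each point to only boundedly many others. The next theorem applies to any bounded kernel with a fixed ridge, on any dataset.

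\begin{theorem}[The implicit penalty is sparse]\label{thm:sparse}
For all $\kappa\ge1$ and $\pi_0,\varepsilon\in(0,1)$ there is an integer $d$, independent of $n$, with the following property. Suppose that $K\succeq\lambda\I\succ0$, that $K_{ii}\le\kappa\lambda$ for all $i$, and that points are included independently with probabilities $\pi_i\ge\pi_0$. Then
\[
\E[CK_{\cC\cC}^{-1}C^\top]=(K+A_\star)^{-1},
\]
where $A_\star\succeq0$ is within $\varepsilon\lambda$, in operator norm, of a matrix with at most $d$ nonzero entries in each row and column.
\end{theorem}

The proof expands the penalty in irreducible diagrams, as Bourgain~\cite{Bourgain} did for averaged Green's functions on $\mathbb Z^d$. A spanning tree bound replaces the geometry of the lattice.

Call a partition of $[m]$ \emph{irreducible} if no set $\{1,\dots,r\}$ with $1\le r<m$ is a union of blocks. Take such a partition, matrices $B_1,\dots,B_{m-1}$ of norm at most one, and a function $\phi_\beta:[n]\to[-1,1]$ for each block $\beta$. Define
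\[
M_{ij}=\sum\ \prod_\beta\phi_\beta(i_\beta)\prod_{r=1}^{m-1}(B_r)_{i_ri_{r+1}} .
\]
The sum runs over the labelings $(i_1,\dots,i_m)$ with $i_1=i$ and $i_m=j$ that take a constant value $i_\beta$ on each block $\beta$.

\begin{lemma}\label{lem:diagram}
We have $\|M\|\le1$. For every $t\in(0,1)$, $M$ is within $mt$ of a matrix with at most $t^{-2m}$ nonzero entries in each row and column.
\end{lemma}
\begin{proof}
We use induction on $m$. If there is only one block, $M$ is diagonal and the claim is clear.

Suppose that some proper interval is a union of blocks, and take a minimal one, $[r_1,r_2]$. By irreducibility it contains neither $1$ nor $m$. By minimality its own partition is irreducible, so it defines a matrix $M'$ with $\|M'\|\le1$. Delete the interval and use $B_{r_1-1}M'B_{r_2}$ as a single matrix. This gives a shorter irreducible representation of $M$, and induction applies.

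Otherwise, form a multigraph on the blocks, with an edge for each pair $(r,r+1)$ and an extra edge for $(m,1)$. This closed walk crosses every cut a positive even number of times. Exactly two crossings would make a proper interval a union of blocks, so every cut has at least four edges. A partition of the vertices into $l\ge2$ parts therefore has at least $2l$ crossing edges.

The Nash-Williams--Tutte theorem~\cite{NW,Tutte} states that two edge-disjoint spanning trees exist if every such partition has at least $2(l-1)$ crossing edges. They thus exist even after we delete the extra edge and any one other edge $e$.

Fix $i_1$ or $i_m$. For a spanning tree, the sum over labelings of the product of the squared entries on its edges is at most one. This is seen by summing from the leaves, since rows and columns of each $B_r$ have Euclidean norm at most one. By Cauchy--Schwarz, all labelings together contribute at most $1$ in absolute value. Those whose entry on $e$ has absolute value at most $t$ contribute at most $t$.

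The Schur test now gives $\|M\|\le1$. It also shows that discarding the labelings with some entry of absolute value at most $t$ changes $M$ by at most $mt$. In the remaining labelings, each label leaves at most $t^{-2}$ choices for an adjacent one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Scale so that $\lambda=2$. Consider matrices that depend on the instance $(n,K,\pi)$. Call such a matrix \emph{local} if it is bounded in norm and can be approximated to any accuracy with boundedly many nonzero entries per row and column, uniformly over all instances with the given $\kappa,\pi_0$. Sums, products and uniform limits of local matrices are local.

Let $H=(K-\I)^{-1}$, so that $0\prec H\preceq\I$. Put
\[
S=CC^\top,\qquad R=(H+S)^{-1},\qquad\Omega=(\E R)^{-1}-H .
\]
Woodbury's identity gives $G_\cC=H-HRH$, and Jensen's inequality gives $\Omega\preceq\I$.

We first bound $\Omega$ from below. Fix $y$, and put $b=(H+\Omega)y$ and $g=Rb$, so that $\E g=y$. Switching $s_i$ from $0$ to $1$ divides $g_i$ by $1+R_{ii}$, and $0\le R_{ii}\le(H^{-1})_{ii}\le2\kappa$. Hence $\E g_i^2\le c_3\E[s_ig_i^2]$ with $c_3=(1+2\kappa)^2/\pi_0$. Also,
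\[
y^\top(H+\Omega)y=\E[g^\top(H+S)g]\ge y^\top Hy+\E[g^\top Sg].
\]
Together these give
\[
\|y\|_2^2\le\E\|g\|_2^2\le c_3\,y^\top\Omega y\le c_3\|y\|_2^2 .
\]
Thus $\I/c_3\preceq\Omega\preceq\I$ and $\E R^2\preceq c_3^3\I$.

It follows that $\E G_\cC=(H^{-1}+\Omega^{-1})^{-1}$, so $A_\star=\Omega^{-1}-\I\succeq0$. Since $\Omega^{-1}$ is a uniform limit of polynomials in $\Omega$, it suffices to show that $\Omega$ is local.

For $\eta\in(0,1)$, let $R_\eta=(H+S+\eta\I)^{-1}$ and $\Omega_\eta=(\E R_\eta)^{-1}-H$. We have $0\preceq R-R_\eta\preceq\eta R^2$ and $R_\eta\succeq\I/3$. Hence $\|\Omega_\eta-\Omega\|\le9\eta c_3^3$, and it suffices to treat $\Omega_\eta$ for fixed $\eta$.

Write $H+S+\eta\I=H_\eta+\Xi$, with $H_\eta=H+\Pi+\eta\I$ and $\Xi=S-\Pi$. View this as an operator on square integrable random vectors, with spectrum in $[\eta,3]$. Let $\mathsf Q$ be the projection that subtracts the mean. The Schur complement formula gives
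\[
\Omega_\eta=\Pi+\eta\I-\E\big[\Xi\,(\mathsf Q(H_\eta+\Xi)\mathsf Q)^{-1}\,\Xi\big],
\]
where the inverse acts on centered vectors.

Approximate $1/t$ uniformly on $[\eta,3]$ by polynomials, and note that $H_\eta$ commutes with $\mathsf Q$. It remains to show, for each fixed $m$, that
\[
\E[\Xi B_1\mathsf Q\,\Xi B_2\mathsf Q\cdots B_{m-1}\mathsf Q\,\Xi]
\]
is local when the $B_r$ are deterministic and have norm at most one.

In its entrywise expansion, the product $\prod_r(B_r)_{i_ri_{r+1}}$ has coefficient $\E[\xi_{i_1}\mathsf Q\xi_{i_2}\cdots\mathsf Q\xi_{i_m}]$, where $\xi_i=s_i-\pi_i$. Expand each $\mathsf Q=1-\E$ and use the moment--cumulant formula. By inclusion--exclusion, the coefficient is a sum, over the irreducible partitions, of products of joint cumulants (see also~\cite{Lehner}). By independence, a joint cumulant vanishes unless all its indices agree, and it is bounded in terms of $m$. Lemma~\ref{lem:diagram} applies to each of these finitely many terms.
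\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Gaussian features.}
Suppose that the law of $K$ is invariant under orthogonal conjugation. This holds for the Gram matrix of i.i.d.\ centered Gaussian feature vectors with any covariance, with or without a ridge. Let $\log n\le k\le n/2$, and choose $A=\alpha\I$ with $\Tr P=k$.

By concentration of quadratic forms on the sphere and polarization, the following holds with probability at least $1-1/n$. Each of $P$ and $P-P^2$ is entrywise within $O(\sqrt{k\log n}/n)$ of its normalized trace times $\I$. So \eqref{H1} and \eqref{H2} hold for $\pi_i=k/n$, with
\[
\delta=O\big(\sqrt{\log n/k}\big),\qquad\gamma=1-\Tr(P^2)/k .
\]
If $\gamma$ is bounded below and $k/\log^9n\to\infty$, Theorem~\ref{thm:main} applies with $\varepsilon=O(k^{-1/2}\log^{3/2}n)$. It applies simultaneously to all strongly Rayleigh samplers with these inclusion probabilities, including those designed after seeing the data. To leading order, none of them improves on uniform sampling in the sense of (a)--(c).

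\paragraph{A logarithm is needed.}
Let $P$ be block diagonal with blocks of size $b\ge3$, where $n=b4^b$. Each block has diagonal entries $1/2$ and off-diagonal entries $t\in(0,1/(2b-2))$. Take $A=\I$ and independent sampling with $\pi_i=1/2$. Then \eqref{H1} and \eqref{H2} hold with $\gamma=1$ and $\delta=2/(b-1)=O(1/\log n)$.

With probability at least $1-e^{-2^b}$, some block is not sampled at all. Conditionally on any event of probability at least $1/2$, some fixed block is therefore missed with probability at least $1/(2n)$.

Let $x$ be the normalized indicator of that block. It is an eigenvector of $K$, and its eigenvalue $\theta$ tends to infinity as $t\to1/(2b-2)$. We always have $x^\top G_\cC x\le1/\theta$, and $x^\top G_\cC x=0$ when the block is missed. For large $\theta$, its conditional mean is below $1/(\theta+2)$, so (a) fails for every $\varepsilon\le1$. Hence $\log^4N$ in Theorem~\ref{thm:main} cannot be replaced by $o(\log N)$.

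\paragraph{A penalty that is not diagonal.}
Let $K$ be block diagonal with $2\times2$ blocks that have unit diagonal and off-diagonal entry $t\in(0,1)$. Independent sampling with $\pi_i=1/2$ gives $\E G_\cC=(\I+K^{-1})/4$. Each block of $A_\star$ then has off-diagonal entry $t^3/(4-t^2)$. So the sparse matrix in Theorem~\ref{thm:sparse} cannot be taken diagonal.

\paragraph{Limitations.}
We have not determined the optimal power of the logarithm, which lies between $1$ and $4$. The constant $c$ obtained here is exponential in $1/\gamma$. The bound on $d$ in Theorem~\ref{thm:sparse}, although independent of $n$, is too large for numerical use.

\end{document}
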